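\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Pigeonhole Proof for Coupon Collecting with Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m\ge 2$ collectors each draw uniform samples from $n\ge 2$ types of coupon, and then meet in uniformly random pairs to pass on duplicates. Alistarh and Davies proved that, with $36(n+\frac{n\ln n}{m})$ samples per collector, $O(m\log mn)$ meetings complete every collection with probability $1-\frac{1}{mn}$. They also proved that $\Omega(m\log mn)$ meetings are needed to succeed with probability $1-\frac1n$ when each collector draws at most $\frac14 n\ln n$ samples.

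We give short, self-contained proofs of both theorems. The upper bound follows from one tail estimate and the pigeonhole principle, and the constant $36$ drops to $9$. The lower bound follows from one second-moment calculation. The pigeonhole argument also shows that, for each fixed $\eps>0$, the upper bound holds with $(1+\eps)n+O_\eps(\frac{n\ln n}{m})$ samples per collector and $O_\eps(m\log mn)$ meetings.
\end{abstract}

\section{Introduction}
A child who fills an album of $n$ stickers by buying them at random needs about $n\ln n$ purchases, and is left with a large pile of duplicates. A group of $m$ children can put those duplicates to use. If they pool everything, they need only buy $m$ copies of each sticker between them. This is the ``double Dixie cup'' problem, analyzed for fixed $m$ by Newman and Shepp \cite{NS60} and by Erd\H{o}s and R\'enyi \cite{ER61}. For growing $m$, see Long \cite{L26}, and Castro and Marinho \cite{CM26}, who also describe earlier results of Ivchenko.

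Alistarh and Davies \cite{AD21} asked what happens when there is no pool, and the collectors only meet in random pairs. Even with a pool, each collector needs $\Omega(n+\frac{n\log n}{m})$ samples. Their main theorem \cite[Theorem 7]{AD21} says that this order of samples is still enough, given $O(m\log mn)$ meetings. A companion result \cite[Theorem 10]{AD21} shows that this order of meetings is necessary for success probability $1-\frac1n$, if each collector draws at most $\frac14n\ln n$ samples. We know of no other proofs of these results.

The heart of the upper bound is to show that many collectors have a spare copy of each coupon at all times. The proof in \cite{AD21} does this in three steps. It applies a Chernoff bound to each collector, who is called bad if she has fewer than two copies. It makes a second tail estimate, for the number of bad collectors. It then tracks how many good collectors the exchanges can use up. We replace these steps by one tail estimate and the following observation:
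\begin{quote}
\emph{The albums can absorb only $m$ copies of a coupon. So a group of collectors who sampled more than $m$ copies between them can never run out of spares.}
\end{quote}
There is then no need to classify collectors, or to follow what happens to any of them. We keep the swapping rule of \cite{AD21} and its final waiting-time step. That step, in which a constant fraction of possible partners are useful, is also familiar from load balancing; see, for example, Berenbrink et al.\ \cite{BFKK18}.

For the lower bound we use the same obstacle as \cite{AD21}: a collector who misses a coupon and meets nobody. There, the bounds $\Omega(m\log n)$ and $\Omega(m\log m)$ are proved separately, and each relies on the limit law for a single collector. We obtain both at once, without the limit law, from the standard second-moment argument for isolated vertices in a random graph (see \cite{B01}).

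Sections \ref{sec:ub} and \ref{sec:lb} contain the two proofs. Section \ref{sec:eps} is an extension, and is not needed for either of them.

\subsection{The Formal Problem Setting}
We work in the model of \cite{AD21}, with $m\ge 2$ collectors and $n$ coupons. There are two phases.
\begin{enumerate}
\item In the \emph{collection phase}, every collector draws $r_c$ coupons. All draws are independent and uniform on $[n]$.
\item In the \emph{exchanging phase}, $r_e$ interactions take place one after another. Each involves one of the $\binom m2$ pairs of collectors, chosen uniformly and independently of the past. The two may hand coupons to each other in any way.
\end{enumerate}
The collectors \emph{succeed} if each of them ends up holding all $n$ coupons.

\subsection{Preliminaries}
We write $\ln mn$ for $\ln(mn)$. We use Markov's inequality, the bound $1+x\le e^{x}$ for real $x$, and the bound $1-x\ge 4^{-x}$ for $0\le x\le\frac12$. For a non-negative random variable $N$ with positive mean, the Cauchy--Schwarz inequality applied to $N=N\cdot\mathbf 1_{N>0}$ gives
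\begin{equation}\label{eq:cs}
\Prob{N>0}\ge \frac{\Exp{N}^2}{\Exp{N^2}}\enspace.
\end{equation}

\section{How Many Exchanges Are Enough?}\label{sec:ub}
The following is Theorem 7 of \cite{AD21}, with $9$ in place of $36$.

\begin{theorem}\label{thm:ub}
If $r_c\ge 9(n+\frac{n\ln n}{m})$ and $r_e\ge 3m\ln mn$, then the collectors can succeed with probability at least $1-\frac1{mn}$.
\end{theorem}

\begin{proof}
Each collector glues into her album one copy of every coupon she sampled, and keeps the other copies as \emph{spares}. When two collectors meet, each fills what gaps she can from the other's spares. Thus a copy stays with the collector who sampled it until it is glued into some album, where it remains.

Call the collection phase \emph{rich} if every set $S$ of at least $\frac m2$ collectors samples, in total, more than $m$ copies of every coupon $\alpha$. For fixed $S$ and $\alpha$, let $X$ be this number of copies. Markov's inequality gives
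\[
\Prob{X\le m}\le 2^m\,\Exp{2^{-X}}=2^m\left(1-\frac1{2n}\right)^{|S|r_c}\le 2^m e^{-\frac{mr_c}{4n}}\le \frac{1}{4^{m}n^{2}}\enspace,
\]
since $\frac{mr_c}{4n}\ge\frac94(m+\ln n)\ge m\ln 8+2\ln n$. There are at most $2^mn$ choices of $(S,\alpha)$, so the phase is rich except with probability at most $\frac1{2^mn}\le\frac1{2mn}$.

Fix a rich collection phase. Then \emph{at all times, more than half of the collectors hold a spare copy of any given coupon $\alpha$}. Otherwise, those without one would form a set of size at least $\frac m2$. This set sampled more than $m$ copies of $\alpha$, all of which would have been glued, and there are only $m$ albums.

Hence, whatever has happened so far, a collector who lacks $\alpha$ obtains it in the next interaction with probability at least $\frac m2/\binom m2>\frac1m$. She still lacks it at the end with probability at most $(1-\frac1m)^{r_e}\le(mn)^{-3}$. Summing over all collectors and coupons, the total probability of failure is at most $\frac1{2mn}+\frac1{(mn)^2}\le\frac1{mn}$.
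\end{proof}

(The case of a lone collector is covered too: the estimate for richness holds for $m=1$, and richness then means that her album is already full.)

\section{How Many Exchanges Are Needed?}\label{sec:lb}
We next prove Theorem 10 of \cite{AD21}, with an explicit constant and for all $m,n\ge2$.

\begin{theorem}\label{thm:lb}
Let $n\ge 2$ and $r_c\le\frac14n\ln n$. If the collectors succeed with probability at least $1-\frac1n$, under any swapping rule, then $r_e\ge\frac1{18}m\ln mn$.
\end{theorem}

\begin{proof}
Fix a coupon $\alpha$. A given collector fails to sample it with probability
\[
q=\left(1-\frac1n\right)^{r_c}\ge 4^{-\frac14\ln n}>n^{-1/2}\enspace.
\]
If $m=2$, then nobody samples $\alpha$ with probability $q^2>\frac1n$, contrary to the hypothesis. So $m\ge3$.

Call a collector \emph{stranded} if she neither samples $\alpha$ nor takes part in an interaction. Let $N$ be the number of stranded collectors; success requires $N=0$. Each collector is stranded with probability $p=q(1-\frac2m)^{r_e}$. An interaction avoids two given collectors with probability $(1-\frac2m)(1-\frac2{m-1})\le(1-\frac2m)^2$, so both are stranded with probability at most $p^2$. Writing $\mu=\Exp N=mp$, we get $\Exp{N^2}\le\mu+\mu^2$, and \eqref{eq:cs} yields
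\[
\frac1n\ge\Prob{N>0}\ge\frac{\mu}{1+\mu}\enspace.
\]
Thus $\mu\le\frac1{n-1}\le\frac2n$. On the other hand, $1-\frac2m=(1+\frac2{m-2})^{-1}\ge e^{-6/m}$ for $m\ge3$, so $\mu\ge mn^{-1/2}e^{-6r_e/m}$. Together these give $e^{6r_e/m}\ge\frac m2\sqrt n\ge(mn)^{1/3}$, as required.
\end{proof}

\section{What Happens With Fewer Samples?}\label{sec:eps}
No swapping rule can succeed with $r_c<n$, so it is natural to ask how close to $n$ one can get. The count of good and bad collectors in \cite{AD21} needs the collectors with two or more copies of a coupon to outnumber those with none. When $n$ is large and $r_c$ is close to $n$, the expected proportions are about $1-\frac2e\approx0.26$ and $\frac1e\approx0.37$, so that count gives nothing. The pigeonhole argument still applies, provided we use larger sets $S$.

\begin{theorem}\label{thm:eps}
For every $\eps>0$ there is a constant $C$ such that the following holds for all $m,n\ge2$. If $r_c\ge(1+\eps)n+C\,\frac{n\ln n}{m}$ and $r_e\ge Cm\ln mn$, then the collectors can succeed with probability at least $1-\frac1{mn}$.
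\end{theorem}

\begin{proof}
Let $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. As $\ln(1+\eps)<\eps$, we can fix $\delta\in(0,\frac12]$ so small that
\[
\gamma:=(1-\delta)\eps-\ln(1+\eps)-H(\delta)>0\enspace.
\]
Put $b=\frac{(1-\delta)\eps}{1+\eps}$, and choose $C\ge\frac{3}{2\delta}$ so large that $n^{bC-2}\ge\frac2\gamma$ for all $n\ge2$.

We repeat the proof of Theorem \ref{thm:ub}, now defining richness using sets $S$ of at least $(1-\delta)m$ collectors. There are at most $e^{H(\delta)m}$ such sets, because each arises with probability at least $e^{-H(\delta)m}$ when every collector is left out independently with probability $\delta$. For fixed $S$ and $\alpha$, Markov's inequality applied to $(1+\eps)^{-X}$ gives
\[
\Prob{X\le m}\le(1+\eps)^m\left(1-\frac{\eps}{(1+\eps)n}\right)^{|S|r_c}\le(1+\eps)^me^{-(1-\delta)\eps m}\,n^{-bC}\enspace.
\]
So the collection phase is rich except with probability at most $e^{-\gamma m}n^{1-bC}\le\frac{n^{1-bC}}{\gamma m}\le\frac1{2mn}$.

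After a rich phase, the pigeonhole argument shows that more than $\delta m$ collectors hold a spare $\alpha$ at all times. A given collector therefore ends without $\alpha$ with probability at most $(1-\frac{2\delta}m)^{r_e}\le(mn)^{-3}$, and we finish as before.
\end{proof}

In particular, when $m/\ln n\to\infty$, a number of samples within any fixed factor greater than $1$ of the minimum $n$ is compatible with $O(m\log mn)$ interactions.

\section{Conclusions and Open Problems}
The upper bound needs only one fact about the samples: every large enough group of collectors has drawn enough to supply everyone. The constant in Theorem \ref{thm:eps} grows as $\eps\to0$, and it would be interesting to know the true dependence of $r_e$ on $\eps$.

Alistarh and Davies conjectured \cite[Conjecture 11]{AD21} that, for $r_c=O(n+\frac{n\ln n}{m})$, even a constant probability of success requires $\Omega(m\log mn)$ interactions. This needs a restriction on $m$. With $r_c$ as in Theorem \ref{thm:ub} and a rich collection phase, each coupon has a collector who holds a spare of it from start to finish, so it is enough that every pair meets. With $r_e=\lceil m^2\ln m\rceil$, some pair fails to meet with probability at most $\binom m2e^{-r_e/\binom m2}\le\frac12$. The collectors then succeed with probability at least $\frac12-\frac1{2mn}\ge\frac14$, although $r_e=o(m\log mn)$ whenever $m\ln m=o(\ln n)$. We leave open the exact range of $m$ in which the conjecture holds.

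\end{document}
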